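# The Duality Gap of Adversarial Training with Approximately Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training can be written as data augmentation under a perturbation distribution that changes with the model. We ask how much of its value survives when this distribution must be fixed in advance. The difference is the duality gap of the semi-infinite program of Robey, Chamon, Pappas, Hassani and Ribeiro. We study it under their richness assumption: every mixture of two models is within $\alpha$ of a third. Alone, this assumption allows a constant gap for every $\alpha>0$. Together with a vanishing bound on the Rademacher complexity, it forces the gap to vanish with $\alpha$. We determine the worst-case gap up to a factor $1+o(1)$ for every convex Lipschitz loss and every such bound that decays no faster than $N^{-1/2}$. The answer is a variational formula involving the binary rate–distortion function. For an $M$-Lipschitz loss and complexity $C/\sqrt N$, it equals $3(MC^2\alpha/\ln 4)^{1/3}$. The same formula gives the largest distance in the supremum norm between an approximately convex class and its convex hull. The proof rests on a sharp analogue of Assouad's dual VC inequality for Rademacher averages.

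## 1 Introduction

Learned classifiers are sensitive to small changes in their inputs, and the usual remedy is to train them on perturbed data. In data augmentation, perturbations come from a distribution chosen beforehand. In adversarial training [1], they are recomputed against the current model. Robey et al. [2] connected the two by semi-infinite duality: the robust risk of a model is its largest augmented risk over non-atomic perturbation distributions. Their duality is applied to one model at a time, so the resulting distribution depends on the model. Is there a *single* distribution under which every model suffers nearly the optimal robust risk?

For convex losses and convex classes, the minimax theorem says that there is. For non-convex classes, two obstacles arise. First, the existing duality bounds in constrained learning assume that the class approximates an entire convex class [3, 4, 5]. This includes the recent bound of Boero et al. [5] for pointwise constraints. The assumption in [2] is weaker, since it concerns mixtures of only two models. An adversary imposes infinitely many constraints, and meeting them may take a mixture of very many models. Merging these in pairs accumulates error.

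Second, the classical geometry of approximately convex sets does not control this accumulation. Its bounds require a finite dimension or a norm of non-trivial type, and they fail in spaces of continuous functions [6]. The supremum over perturbations places robust learning in exactly such a space.

**Contributions.** We show that statistical complexity takes the place of dimension, and we compute its effect.

- We determine the worst-case duality gap of an $\alpha$-convex class under a prescribed Rademacher bound, including the leading constant (Theorems 3.1 and 3.2). At the usual rate $N^{-1/2}$, the gap has order $\alpha^{1/3}$.
- We obtain the same sharp law for the distance from an $\alpha$-convex class to its convex hull in the supremum norm (Proposition A.1). This is the kind of quantity that [3, 4, 5] assume to be small.
- We give a second sharp bound, doubly logarithmic in the covering number. It shows that the gap is $O(\alpha\log(p/\alpha))$ for Lipschitz models with $p$ parameters (Proposition 3.3).
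- We extend the Rademacher bounds to robust learning under a nominal performance constraint (Proposition 4.1).

## 2 Problem formulation

Let $\mathcal D$ be a distribution on $\mathcal X\times\{1,\dots,K\}$, where $\mathcal X\subset\mathbb R^d$ is compact. It need not have a density, so empirical distributions are included. The perturbation set $\Delta\subset\mathbb R^d$ is non-empty, compact, and equal to the closure of its interior.

The class $\mathcal H=\{f_\theta:\theta\in\Theta\}$ takes values in the probability simplex $\mathcal S^K$. The set $\Theta\subset\mathbb R^p$ is compact and $(\theta,x)\mapsto f_\theta(x)$ is continuous. We fix a norm on $\mathbb R^K$ and write $\|f\|_\infty$ for the supremum of $\|f(x)\|$ over clean and perturbed inputs.

The losses $\ell(\cdot,y):\mathcal S^K\to[0,B]$ are convex, and $M\in(0,\infty)$ is their smallest common Lipschitz constant. We abbreviate $\ell_\theta(x,y)=\ell(f_\theta(x),y)$.

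**Fixing the perturbation distribution.** Let $\Lambda$ be the set of bounded measurable conditional densities $\lambda(\delta\mid x,y)$ on $\Delta$. Define
$$
R_{\rm adv}(\theta)=\mathbb E_{\mathcal D}\max_{\delta\in\Delta}\ell_\theta(x+\delta,y),\qquad
R_\lambda(\theta)=\mathbb E_{\mathcal D}\,\mathbb E_{\delta\sim\lambda}\,\ell_\theta(x+\delta,y),\qquad
R_{\rm nom}(\theta)=\mathbb E_{\mathcal D}\,\ell_\theta(x,y).
$$
As in [2, Prop. 3.1], robust learning is the problem
$$
P_{\rm R}^\star=\min_{\theta\in\Theta}R_{\rm adv}(\theta)=\min_{\theta\in\Theta}\ \sup_{\lambda\in\Lambda}R_\lambda(\theta).\tag{P-RO}
$$
The Lagrangian dual of its semi-infinite formulation, with $\theta$ included among the primal variables, is
$$
D_{\rm R}^\star=\sup_{\lambda\in\Lambda}\ \min_{\theta\in\Theta}R_\lambda(\theta).\tag{D-AUG}
$$
The inner problem in (D-AUG) is ordinary data augmentation. Our object of study is the gap $P_{\rm R}^\star-D_{\rm R}^\star\ge0$.

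If the gap is less than $\epsilon$, then one non-atomic $\lambda$ satisfies $R_\lambda(\theta)\ge P_{\rm R}^\star-\epsilon$ for all $\theta$. Every solution of (P-RO) is then $\epsilon$-optimal for this fixed augmentation. We do not claim the converse, that every minimizer of $R_\lambda$ is robust.

**Approximately convex classes.** The following is the richness assumption of [2, Sec. 4].

**Definition 2.1.** The class $\mathcal H$ is *$\alpha$-convex* if for all $\theta_1,\theta_2\in\Theta$ and $\beta\in[0,1]$ there is $\theta\in\Theta$ with
$$
\|\beta f_{\theta_1}+(1-\beta)f_{\theta_2}-f_\theta\|_\infty\le\alpha .
$$

One might expect this to give a gap of order $M\alpha$. In fact it gives no vanishing bound.

**Proposition 2.2.** *For every $\ell$ and $\Delta$ there is $g>0$ with the following property. For every $\alpha>0$, some $\alpha$-convex class and some $\mathcal D$ with a density satisfy $P_{\rm R}^\star-D_{\rm R}^\star\ge g$. Moreover, the nominal and robust losses of each model are constant on the support of $\mathcal D$.*

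We prove this in Appendix C. By the last sentence, uniform convergence under $\mathcal D$, as assumed in [2], holds with zero error in these examples. The complexity that matters is that of the class inside the sets $x+\Delta$.

## 3 The duality gap of robust learning

**Measuring complexity.** Let $\mathcal G$ be a uniformly bounded class of real functions on a set $Z$, and let $\tau_1,\dots,\tau_N$ be independent uniform signs. Put
$$
\operatorname{Rad}_N(\mathcal G)=\sup_{z_1,\dots,z_N\in Z}\mathbb E_\tau\sup_{g\in\mathcal G}\frac1N\sum_{j=1}^N\tau_jg(z_j).
$$
We apply this to the classes $\mathcal G_{x,y}=\{\delta\mapsto\ell_\theta(x+\delta,y):\theta\in\Theta\}$ on $\Delta$ and set
$$
\mathfrak R_N=\mathbb E_{\mathcal D}\operatorname{Rad}_N(\mathcal G_{x,y}).
$$
This is at most the distribution-free Rademacher complexity of the *nominal* loss class on the perturbed inputs. No bound on the robust loss class is needed.

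Let $h$ be the binary entropy in bits, and define
$$
J(u)=1-h\Big(\frac{1+u}2\Big)=\frac1{\ln2}\sum_{l\ge1}\frac{u^{2l}}{2l(2l-1)}\quad(0\le u\le1),\qquad \psi(v)=J^{-1}(\min\{v,1\}).
$$
In rate–distortion theory, $\psi(v)$ is the best correlation with a random sign string that a description of $v$ bits per symbol can achieve [7]. The function $\psi$ is non-decreasing and concave with $\psi(0)=0$, and hence subadditive. The series gives $u^2/\ln4\le J(u)\le u^2$, and
$$
\min\{1,\sqrt v\}\le\psi(v)\le\sqrt{v\ln4},\qquad \psi(v)\sim\sqrt{v\ln4}\quad\text{as }v\to0.\tag{1}
$$
For $a>0$ and a non-negative sequence $r=(r_N)$, let
$$
\boxed{\ \Gamma(a,r)=\inf_{s>0,\ N\ge1}\left\{as+\frac{2r_N}{\psi(s/N)}\right\}.\ }\tag{2}
$$
The first term is the cost of merging $2^s$ models into one. The second is the cost of replacing an arbitrary mixture by $2^s$ of its members.

**Theorem 3.1 (Upper bound).** *Let $\mathcal H$ be $\alpha$-convex with $\alpha>0$. Put $a=M\alpha$ and $\Gamma=\Gamma(a,\mathfrak R)$. Then*
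$$
P_{\rm R}^\star-D_{\rm R}^\star\le aN+3\mathfrak R_N\qquad\text{for every }N\ge1,\tag{3}
$$
$$
P_{\rm R}^\star-D_{\rm R}^\star\le\Gamma+16\,a^{1/3}\Gamma^{2/3}+64\,a.\tag{4}
$$

The proof is in Appendix B. Neither bound involves the input dimension, the number of parameters, or the smoothness of the models.

The main step is to sparsify a mixture uniformly over perturbations. This is a uniform convergence statement in which the models are sampled and the perturbations index the class, so their usual roles are exchanged. Lemma B.2 carries out the exchange without asymptotic loss, as the next result shows.

**Theorem 3.2 (Exact worst-case gap).** *Fix $\ell$ and $\Delta$. Let $r_N\to0$ with $\inf_N\sqrt N\,r_N>0$. Let $G_r(\alpha)$ be the supremum of $P_{\rm R}^\star-D_{\rm R}^\star$ over all data distributions and all $\alpha$-convex classes with $\mathfrak R_N\le r_N$ for every $N$. Then*
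$$
G_r(\alpha)=(1+o(1))\,\Gamma(M\alpha,r)\qquad\text{as }\alpha\to0 .
$$
*The lower bound holds for continuously differentiable models and any prescribed distribution of $x$. It also holds if $r_N$ is required to bound the distribution-free complexity of the nominal loss class.*

The proof is in Appendix C. One family of examples serves for every $r$, because it has asymptotically the least complexity compatible with its gap at all sample sizes simultaneously. Two choices of $r$ illustrate the formula.

**Special case I: the standard rate.** Let $r_N=C/\sqrt N$. By (1), the infimum of the second term of (2) over $N$ is $2C/\sqrt{s\ln4}$. The best $s$ is $(C^2/(a^2\ln4))^{1/3}$, and so
$$
G_r(\alpha)=(1+o(1))\;3\left(\frac{MC^2\alpha}{\ln4}\right)^{1/3}.
$$
To guarantee a small gap $\epsilon$, one therefore needs $\alpha$ of order $\epsilon^3$. The constant depends on the loss only through $M$. In particular, strong convexity of the loss does not improve it.

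**Special case II: slower rates.** Let $r_N=CN^{-\kappa}$ with $0<\kappa<1/2$. Since $\psi(v)\le(v\ln4)^\kappa$, the second term of (2) is at least $2C(s\ln4)^{-\kappa}$. At $s=N$ it equals $2Cs^{-\kappa}$. Hence $G_r(\alpha)$ has order $\alpha^{\kappa/(1+\kappa)}$.

**Classes with few parameters.** The extremal classes in Theorem 3.2 have small Rademacher complexity but very large covering numbers. This is unavoidable.

**Proposition 3.3.** *Let $\mathcal H$ be $\alpha$-convex and contain an $\alpha$-net of size $\mathcal N$ for $\|\cdot\|_\infty$. Suppose that all values $\ell_\theta(x+\delta,y)$ with $(x,y)$ in the support of $\mathcal D$ lie in an interval of length $\omega$. Then, with $a=M\alpha$,*
$$
P_{\rm R}^\star-D_{\rm R}^\star\le a\left(2+\log_2\max\Big\{1,\frac{\omega^2\ln\mathcal N}{a^2}\Big\}\right).
$$
*For every $\ell$ and $\Delta$, the ratio of the two sides can be arbitrarily close to one.*

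The proof is in Appendix D. If $\Theta$ lies in the unit ball of $\mathbb R^p$ and $\theta\mapsto f_\theta$ is $L$-Lipschitz, we may take $\mathcal N\le(1+2L/\alpha)^p$. For fixed $L$, $M$ and $B$, the gap is then $O(\alpha\log(p/\alpha))$. The cube root thus concerns heavily overparametrized classes, whose capacity is controlled by something other than a parameter count.

## 4 Adding the nominal constraint

The central problem of [2] limits the nominal risk:
$$
P^\star=\min_{\theta\in\Theta}R_{\rm adv}(\theta)\quad\text{subject to}\quad R_{\rm nom}(\theta)\le\rho.\tag{P-CON}
$$
Dualizing both the adversary and the constraint gives
$$
D^\star=\sup_{\lambda\in\Lambda,\ \nu\ge0}\ \min_{\theta\in\Theta}\big\{R_\lambda(\theta)+\nu(R_{\rm nom}(\theta)-\rho)\big\}.\tag{D-CON}
$$
Here the inner problem trains on a fixed blend of clean and augmented data. Unlike the dual studied in [2], it contains no maximum over perturbations.

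**Proposition 4.1.** *Let $\mathcal H$ be $\alpha$-convex, and suppose that $R_{\rm nom}(\theta')\le\rho-M\alpha-\xi$ for some $\theta'\in\Theta$ and $\xi>0$. Put $\bar a=(1+B/\xi)M\alpha$ and $\bar\Gamma=\Gamma(\bar a,\mathfrak R)$. Then, for every $N\geq 1$,*
$$
0\le P^\star-D^\star\le\min\Big\{\bar a(N+1)+3\mathfrak R_N,\ \ \bar\Gamma+16\,\bar a^{1/3}\bar\Gamma^{2/3}+65\,\bar a\Big\}.
$$

The proof is in Appendix E. At the standard rate, the constraint multiplies the leading term of the bound by only $(1+B/\xi)^{1/3}$.

## 5 Conclusion

We determined how closely a fixed augmentation can reproduce the value of adversarial training over an approximately convex class. Pairwise richness is insufficient alone. Combined with a Rademacher bound, it gives a worst-case gap asymptotic to (2). The extremal classes are artificial, and we have not estimated $\alpha$ or the gap for particular architectures. We also leave open how to compute a near-optimal $\lambda$ efficiently.

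## A Connections to other problems

### A.1 Randomized classifiers

By Lemma B.1, $D_{\rm R}^\star$ is the optimal robust risk of a classifier that draws $\theta$ at random after the perturbation has been chosen. This identity is due to Meunier et al. [8], who allow atomic attacks. Theorem 3.2 therefore also gives the largest benefit of randomization over an $\alpha$-convex class.

### A.2 Distance to the convex hull

**Proposition A.1.** *Let $\mathcal G$ be a uniformly bounded class of real functions on a set $Z$ that is $\alpha$-convex in the supremum norm. Then*
$$
\sup_{\phi\in\operatorname{conv}\mathcal G}\ \inf_{g\in\mathcal G}\|\phi-g\|_\infty
$$
*obeys the bounds (3) and (4) with $a=\alpha$ and $\mathfrak R_N=\operatorname{Rad}_N(\mathcal G)$. For $r$ as in Theorem 3.2, its supremum over all such classes with $\operatorname{Rad}_N(\mathcal G)\le r_N$ for every $N$ is $(1+o(1))\Gamma(\alpha,r)$.*

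We prove this at the end of Appendix C. The proof of [2, Lemma D.1] uses $\alpha$-convexity to approximate a member of $\operatorname{conv}\mathcal H$ within $\alpha$. That step is not valid in general, as the examples of [6] already show, and Proposition A.1 gives what holds in its place. For the single scalar constraint dualized there, mixtures of two models suffice (Appendix E, Step 1).

## B Proof of Theorem 3.1

We first pass to randomized classifiers, then prove the transposition inequality, and finally combine the two. With Appendix E in mind, we carry a weight $\nu\ge0$ and write
$$
P(\nu)=\min_\theta\{R_{\rm adv}(\theta)+\nu R_{\rm nom}(\theta)\},\qquad
D(\nu)=\sup_{\lambda\in\Lambda}\min_\theta\{R_\lambda(\theta)+\nu R_{\rm nom}(\theta)\}.
$$

### B.1 Preliminaries

We use Fan's minimax theorem [9] in the following form. Suppose that $U$ is a compact convex set, $V$ is a convex set, and $F:U\times V\to\mathbb R$ is convex and continuous in its first argument and concave in its second. Then $\min_U\sup_VF=\sup_V\min_UF$.

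**Lemma B.1.** *With the minimum taken over probability measures $Q$ on $\Theta$,*
$$
D(\nu)=\min_Q\Big\{\mathbb E_{\mathcal D}\max_{\delta\in\Delta}\mathbb E_{\theta\sim Q}\,\ell_\theta(x+\delta,y)+\nu\,\mathbb E_{\theta\sim Q}R_{\rm nom}(\theta)\Big\}.
$$

*Proof.* The measures $Q$ form a weakly compact convex set. The map $(Q,\lambda)\mapsto\mathbb E_Q[R_\lambda+\nu R_{\rm nom}]$ is affine in each argument and continuous in $Q$. Thus $D(\nu)=\min_Q\sup_\lambda\mathbb E_Q[R_\lambda+\nu R_{\rm nom}]$.

Fix $Q$ and let $\bar\ell(\delta)=\mathbb E_Q\,\ell_\theta(x+\delta,y)$. The densities proportional to $\exp(\beta\bar\ell(\delta))$ belong to $\Lambda$. The function $\bar\ell$ is continuous, and non-empty relatively open subsets of $\Delta$ have positive volume. Hence the mean of $\bar\ell$ under these densities tends to $\max_\Delta\bar\ell$ as $\beta\to\infty$. Dominated convergence over $(x,y)$ finishes the proof. ∎

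In particular, enlarging $\Lambda$ to all $L^q$ densities, or to all Markov kernels, does not change $D(\nu)$.

### B.2 A transposition inequality

For even $n$, let $\Sigma_n=\{\sigma\in\{\pm1\}^n:\sum_i\sigma_i=0\}$. Let $\varepsilon^1,\dots,\varepsilon^N$ be independent and uniform on $\Sigma_n$, and define
$$
S_i=\sum_{j=1}^N\varepsilon_i^j,\qquad c_{N,n}=\frac1N\,\mathbb E\max_{i\le n}S_i .
$$
Since $\sum_iS_i=0$, we always have $\max_iS_i\ge0$.

**Lemma B.2.** *Let $\mathcal G$ be a uniformly bounded class on $Z$, let $g_1,\dots,g_n\in\mathcal G$, and let $\sigma$ be uniform on $\Sigma_n$. For every $N\geq1$,*
$$
c_{N,n}\;\mathbb E_\sigma\sup_{z\in Z}\frac1n\sum_{i=1}^n\sigma_ig_i(z)\le\operatorname{Rad}_N(\mathcal G).
$$

*Proof.* Fix any map $z:\Sigma_n\to Z$ and put $A=\mathbb E_\sigma\frac1n\sum_i\sigma_ig_i(z(\sigma))$. It suffices to prove $c_{N,n}A\le\operatorname{Rad}_N(\mathcal G)$.

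Let $I$ be uniform among the maximizers of $S_i$. Let the signs $\tau_j$ be independent of $(\varepsilon^1,\dots,\varepsilon^N,I)$. Because $\Sigma_n=-\Sigma_n$, the vectors $\tau_j\varepsilon^j$ are jointly independent of $\tau$. Using the points $z(\tau_j\varepsilon^j)$ and the function $g_I$ in the definition of $\operatorname{Rad}_N$ gives
$$
\operatorname{Rad}_N(\mathcal G)\ge\frac1N\sum_j\mathbb E\big[\tau_j\,g_I(z(\tau_j\varepsilon^j))\big]=\frac1N\sum_j\mathbb E\,\tilde g_I(\varepsilon^j),
$$
where $\tilde g_i(\sigma)=\frac12[g_i(z(\sigma))-g_i(z(-\sigma))]$.

The law of $(\varepsilon^j,I)$ is invariant under relabelling the $n$ coordinates. Relabellings act transitively on the pairs $(\sigma,i)$ with a given value of $\sigma_i$. Hence $\Pr(I=i\mid\varepsilon^j=\sigma)$ depends only on $\sigma_i$. Symmetry in $j$ gives $\mathbb E\,\varepsilon_I^j=c_{N,n}$. These two facts force
$$
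\Pr(I=i\mid\varepsilon^j=\sigma)=\frac{1+c_{N,n}\,\sigma_i}{n}.
$$
Each $\tilde g_i$ is odd and so has mean zero. Therefore
$$
\mathbb E\,\tilde g_I(\varepsilon^j)=\frac{c_{N,n}}n\,\mathbb E_\sigma\sum_i\sigma_i\tilde g_i(\sigma)=c_{N,n}A .\qquad∎
$$

The next estimate is the random coding argument of rate–distortion theory [7], made uniform in $N$.

**Lemma B.3.** *For every $N\geq1$:*

*(a) $c_{N,2^{N+1}}\ge2/3$.*

*(b) If $s\ge16$ and $n\ge2^{s+5\sqrt s}$ is even, then $c_{N,n}\ge(1-3/\sqrt s)\,\psi(s/N)$.*

*Proof.* A uniformly permuted vector is negatively associated. Negative association is preserved by independent unions and by increasing functions of disjoint blocks [11]. Thus $S_1,\dots,S_n$ are negatively associated, which gives $\Pr(\max_iS_i<w)\le\Pr(S_1<w)^n$. For $w\ge0$ it follows that
$$
c_{N,n}\ge\frac wN\Big(1-e^{-n\Pr(S_1\ge w)}\Big).\tag{5}
$$
Here $S_1$ is a sum of $N$ independent uniform signs. Taking $w=N$ proves (a), since $1-e^{-2}>2/3$.

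For (b), let $u=\psi(s/N)$ and $w=Nu(1-2/\sqrt s)$. We claim that
$$
\Pr(S_1\ge w)\ge2^{-s-4\sqrt s}.\tag{6}
$$
If $N\le s$, this follows from $\Pr(S_1=N)=2^{-N}$.

If $N>s$, then $NJ(u)=s$, and (1) gives $s\le Nu^2\le s\ln4$. Put $\beta=\operatorname{artanh}u$ and tilt the $N$ signs to have mean $u$. The density of the tilted law is
$$
\exp(\beta S_1-N\ln\cosh\beta)=2^s\exp\big(\beta(S_1-Nu)\big).
$$
By Chebyshev's inequality, the event $|S_1-Nu|\le2\sqrt{N(1-u^2)}$ has tilted probability at least $3/4$. On this event, $S_1\ge Nu-2\sqrt N\ge w$. Since $\beta\sqrt{1-u^2}=\beta/\cosh\beta\le u$, on this event we also have
$$
\beta(S_1-Nu)\le2u\sqrt N\le2\sqrt{s\ln4}\le3.5\sqrt s\,\ln2 .
$$
Its original probability is therefore at least $\frac34\,2^{-s-3.5\sqrt s}$, which proves (6).

Now $n\Pr(S_1\ge w)\ge2^{\sqrt s}$, so the exponential in (5) is at most $1/\sqrt s$. This proves (b). ∎

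### B.3 Completing the proof

Fix an integer $k\ge0$ and let $m=2^k$. We first show that
$$
P(\nu)-D(\nu)\le(1+\nu)ak+\frac{2\mathfrak R_N}{c_{N,2^{k+1}}}.\tag{7}
$$

**Step 1: merging.** For any $\theta_1,\dots,\theta_m$ there is $\theta$ with $\|f_\theta-\frac1m\sum_if_{\theta_i}\|_\infty\le k\alpha$. Indeed, approximate each half by induction, and then approximate the midpoint of the two results. Since the loss is convex and $M$-Lipschitz,
$$
\ell_\theta\le\frac1m\sum_{i=1}^m\ell_{\theta_i}+ak\qquad\text{at every clean or perturbed input.}\tag{8}
$$

**Step 2: sampling.** Let $Q$ attain the minimum in Lemma B.1, and draw $\theta_1,\dots,\theta_{2m}$ independently from $Q$. Fix $(x,y)$ and write $g_i(\delta)=\ell_{\theta_i}(x+\delta,y)$. Let $\sigma$ be uniform on $\Sigma_{2m}$. Jensen's inequality, exchangeability, and Lemma B.2 give, in turn,
$$
\begin{aligned}
\mathbb E\max_\delta\Big[\frac1m\sum_{i\le m}g_i(\delta)-\mathbb E g_1(\delta)\Big]
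&\le\mathbb E\max_\delta\frac1m\Big[\sum_{i\le m}g_i(\delta)-\sum_{i>m}g_i(\delta)\Big]\\
&=2\,\mathbb E\,\mathbb E_\sigma\max_\delta\frac1{2m}\sum_{i\le2m}\sigma_ig_i(\delta)
\ \le\ \frac{2\operatorname{Rad}_N(\mathcal G_{x,y})}{c_{N,2m}} .
\end{aligned}\tag{9}
$$
By (8), every realization of the sample satisfies
$$
P(\nu)\le\mathbb E_{\mathcal D}\max_\delta\frac1m\sum_{i\le m}\ell_{\theta_i}(x+\delta,y)+\frac\nu m\sum_{i\le m}R_{\rm nom}(\theta_i)+(1+\nu)ak .
$$
Taking expectations and applying (9) and Lemma B.1 proves (7).

**Step 3: choosing $k$.** Set $\nu=0$. The choice $k=N$ and Lemma B.3(a) give (3).

For $s\ge16$, take $k=\lceil s+5\sqrt s\,\rceil-1$. In this range $(1-3/\sqrt s)^{-1}\le1+12/\sqrt s$. Lemma B.3(b) then gives
$$
P_{\rm R}^\star-D_{\rm R}^\star\le\Big(1+\frac{12}{\sqrt s}\Big)\Big(as+\frac{2\mathfrak R_N}{\psi(s/N)}\Big).
$$
Let $s_0=\max\{16,(\Gamma/a)^{2/3}\}$. Given any $s>0$, apply this bound at $\max\{s,s_0\}$, use the monotonicity of $\psi$, and take the infimum over $s$ and $N$. We obtain
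$$
P_{\rm R}^\star-D_{\rm R}^\star\le\Big(1+\frac{12}{\sqrt{s_0}}\Big)(\Gamma+as_0)\le\Gamma+\frac{12\,\Gamma}{\sqrt{s_0}}+4as_0\le\Gamma+16a^{1/3}\Gamma^{2/3}+64a .\qquad∎
$$

## C Proofs of Theorem 3.2 and Propositions 2.2 and A.1

We construct a scalar class, bound its complexity at every sample size, and embed it in the learning problem.

### C.1 The extremal class

Let $k\ge1$ and $n=2^k$. Let $Z\subset[0,k]^n$ be the convex hull of all permutations of the vector $(\log_2(n/i))_{i=1}^n$. By convexity of the exponential,
$$
\sum_{i=1}^n2^{z_i}\le n\sum_{i=1}^n\frac1i\le n(k+1)\qquad\text{for all }z\in Z.\tag{10}
$$
For a probability vector $t\in\mathbb R^n$ with entropy $\operatorname{Ent}(t)$ in bits, define
$$
F_t(z)=\langle t,z\rangle+\operatorname{Ent}(t),
$$
and let $\mathcal F_k$ be the class of these functions on $Z$. The use of entropy to build approximately convex sets comes from [6]. The set $Z$ is chosen to make Lemma B.2 asymptotically tight.

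**Lemma C.1.** *The following hold.*

*(a) $\mathcal F_k$ is $1$-convex.*

*(b) For every $t$, some vertex $z$ of $Z$ has $F_t(z)\ge k$.*

*(c) For the standard basis vectors $e_i$ and every $z\in Z$, we have $\frac1n\sum_iF_{e_i}(z)\le3/2$.*

*(d) $0\le F_t\le k+\log_2(k+1)\le2k$.*

*Proof.* (a) The entropy of $\beta t+(1-\beta)t'$ exceeds $\beta\operatorname{Ent}(t)+(1-\beta)\operatorname{Ent}(t')$ by an amount in $[0,h(\beta)]\subset[0,1]$.

(b) Relabel so that $t_1\ge\dots\ge t_n$, and take $z_i=\log_2(n/i)$. Since $t_i\le1/i$, we have $z_i+\log_2(1/t_i)\ge k$ whenever $t_i>0$. Average this with weights $t_i$.

(c) The average equals $\frac1n\log_2(n^n/n!)\le\log_2e$.

(d) Jensen's inequality gives $F_t(z)\le\log_2\sum_i2^{z_i}$. Now use (10). ∎

### C.2 Its Rademacher complexity

**Lemma C.2.** *Let $\Phi_k(N)=\frac12\max_{0\le s\le k}(k-s)\,\psi(s/N)$. There are numbers $\epsilon_k\to0$ such that*
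$$
\operatorname{Rad}_N(\mathcal F_k)\le(1+\epsilon_k)\,\Phi_k(N)\qquad\text{for all }N\ge1 .
$$

*Proof.* If $N<\sqrt k$, Lemma C.1(d) gives $\operatorname{Rad}_N(\mathcal F_k)\le\frac12(k+\log_2(k+1))$. The choice $s=N$ gives $\Phi_k(N)\ge\frac12(k-\sqrt k)$. This settles that range, so assume $N\ge\sqrt k$.

**Step 1: decomposition.** Fix $z^1,\dots,z^N\in Z$ and define
$$
L_i=\log_2\Big(\frac1N\sum_j2^{z_i^j}\Big)\in[0,k],\qquad\pi_i=2^{L_i-k}.
$$
By (10), $\sum_i\pi_i\le k+1$. Write
$$
z_i^j=\tfrac12L_i+w_i^j+v_i^j,\qquad v_i^j=[z_i^j-L_i]_+,\qquad|w_i^j|\le\tfrac12L_i .
$$
Since $L_i$ and $\operatorname{Ent}(t)$ lie in $[0,k]$,
$$
\sup_t\frac1N\sum_j\tau_jF_t(z^j)\le\max_i\frac1N\sum_j\tau_jw_i^j+\max_i\frac1N\sum_j\tau_jv_i^j+\frac{3k}{2N}\Big[\sum_j\tau_j\Big]_+ .\tag{11}
$$

**Step 2: the last two terms.** The third term of (11) has mean at most $3k/(4\sqrt N)$.

For the second, the inequality $u^2\le2\cdot2^u$ for $u\ge0$ and the definition of $L_i$ give $\sum_j(v_i^j)^2\le2N$. By Cauchy–Schwarz, the term is at most $\sqrt2$. Massart's lemma [13, Ch. 26] bounds the expected maximum of $n$ Rademacher sums by $\sqrt{2\ln n}$ times the largest Euclidean norm of their coefficient vectors. Together, these bound the mean of the second term by $2\min\{1,\sqrt{k/N}\}$.

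**Step 3: the first term.** We use the entropy argument of [12]. Let $I$ be the first index attaining the maximum, and let $p_i=\Pr(I=i)$. For $p_i>0$, put $\mu_{ij}=\mathbb E[\tau_j\mid I=i]$.

Given $I=i$, the vector $\tau$ is uniform on a set of size $p_i2^N$. Subadditivity of entropy gives $\sum_jJ(|\mu_{ij}|)\le\log_2(1/p_i)$. By convexity of $J$,
$$
\frac1N\sum_j|\mu_{ij}|\le\psi\Big(\frac{\log_2(1/p_i)}N\Big).
$$
Also $\log_2(1/p_i)\le(k-L_i)+\log_2(1+\pi_i/p_i)$. Since $\psi$ is non-decreasing and subadditive, the mean of the first term is at most
$$
\sum_{i:\,p_i>0}p_i\,\frac{L_i}2\left[\psi\Big(\frac{k-L_i}N\Big)+\psi\Big(\frac{\log_2(1+\pi_i/p_i)}N\Big)\right]\le\Phi_k(N)+\frac k2\,\psi\Big(\frac{\log_2(k+2)}N\Big).
$$
The last inequality uses Jensen's inequality and $\sum_i\pi_i\le k+1$.

**Step 4: comparison.** Adding these estimates and applying (1),
$$
\operatorname{Rad}_N(\mathcal F_k)\le\Phi_k(N)+2\min\{1,\sqrt{k/N}\}+2k\sqrt{\ln(k+2)/N}.
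$$
The choice $s=k/2$ and (1) give $\Phi_k(N)\ge\frac k6\min\{1,\sqrt{k/N}\}$. The relative error is therefore at most
$$
\frac{12}k+12\sqrt{\frac{\ln(k+2)}{\min\{N,k\}}},
$$
which tends to zero uniformly over $N\ge\sqrt k$. ∎

### C.3 Embedding the class

**Lemma C.3.** *For every $\eta\in(0,1)$ there is $u_0>0$ such that the following holds whenever $b>0$ and $2bk\le u_0$. There are a label $y_0$ and a continuously differentiable $b$-convex class such that, for every $\mathcal D$ concentrated on the label $y_0$,*
$$
P_{\rm R}^\star-D_{\rm R}^\star\ge Mb\big((1-\eta)k-\tfrac32\big).
$$
*The nominal loss class has distribution-free Rademacher complexity at most $Mb(1+\epsilon_k)\Phi_k(N)$ for all $N$.*

*Proof.* By minimality of $M$, some loss $\ell(\cdot,y_0)$ has average slope greater than $(1-\eta)M$ along some segment of $\mathcal S^K$, with unit direction $\mathbf v$. Its derivative along the segment then exceeds $(1-\eta)M$ at some interior point $q_0$. Put $\ell_0=\ell(q_0,y_0)$. By convexity, there is $u_0>0$ such that $q_0+u\mathbf v\in\mathcal S^K$ and
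$$
(1-\eta)Mu\le\ell(q_0+u\mathbf v,y_0)-\ell_0\le Mu\qquad\text{for }0\le u\le u_0.\tag{12}
$$

The set $\Delta$ contains a segment of some length $T>0$ parallel to the first axis. Let $z:\mathbb R\to Z$ be a smooth $T$-periodic curve that visits every vertex of $Z$ and is constant on some interval. Let $\Theta$ be the unit sphere of $\mathbb R^n$, put $t(\theta)=(\theta_i^2)_{i\le n}$, and define
$$
f_\theta(x)=q_0+b\,F_{t(\theta)}\big(z(x_1)\big)\,\mathbf v .
$$
This lies in $\mathcal S^K$ by Lemma C.1(d). It is continuously differentiable because $u\mapsto u^2\log u^2$ is. The class is $b$-convex by Lemma C.1(a).

From any $x$, the adversary can reach every point of the curve. Lemma C.1(b) and (12) give $P_{\rm R}^\star\ge\ell_0+(1-\eta)Mbk$. For every $\lambda$, Lemma C.1(c) and (12) give
$$
\min_\theta R_\lambda(\theta)\le\frac1n\sum_iR_\lambda(e_i)\le\ell_0+\tfrac32Mb .
$$

Finally, each map $u\mapsto\ell(q_0+bu\mathbf v,y)$ is $Mb$-Lipschitz. By the contraction lemma [13, Ch. 26], applying such maps coordinatewise multiplies Rademacher averages by at most $Mb$. Lemma C.2 completes the proof. ∎

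### C.4 Completing the proofs

*Proof of Theorem 3.2.* Put $a=M\alpha$ and $\Gamma=\Gamma(a,r)$. Since $\Gamma\le aN+2r_N$ for all $N$, we have $\Gamma\to0$ as $\alpha\to0$. Let $C_0=\inf_N\sqrt Nr_N>0$. The computation in Special case I gives $\Gamma\ge3(aC_0^2/\ln4)^{1/3}$, so $\Gamma/a\to\infty$. As (2) is monotone in $r$, the bound (4) yields $G_r(\alpha)\le(1+o(1))\Gamma$.

For the lower bound, fix $\eta\in(0,1)$ and set
$$
k=\lfloor\Gamma/a\rfloor,\qquad b=\frac\alpha{1+\eta}.
$$
For small $\alpha$ we have $2bk\le u_0$ and $\epsilon_k\le\eta$. By (2), for all $s>0$ and all $N$,
$$
r_N\ge\tfrac12(\Gamma-as)\,\psi(s/N)\ge\tfrac a2(k-s)\,\psi(s/N).
$$
Hence $r_N\ge a\Phi_k(N)\ge Mb(1+\epsilon_k)\Phi_k(N)$, and the class of Lemma C.3 is admissible. It gives
$$
G_r(\alpha)\ge\frac a{1+\eta}\Big((1-\eta)k-\frac32\Big)=\Big(\frac{1-\eta}{1+\eta}-o(1)\Big)\Gamma .
$$
Let $\eta\to0$. ∎

*Proof of Proposition 2.2.* Apply Lemma C.3 with $\eta=1/2$, an integer $k\ge\max\{6,u_0/(2\alpha)\}$, and $b=u_0/(2k)\le\alpha$. The gap is at least $Mbk/4=Mu_0/8$.

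Let $x$ be uniform on a cube whose first coordinate ranges over an interval on which the curve $z$ is constant. The nominal loss of each model is constant on this cube. So is its robust loss, because the adversary reaches the whole curve from every $x$. ∎

*Proof of Proposition A.1.* Write $\phi=\mathbb E_{g\sim Q}\,g$ with $Q$ finitely supported. Extend each $g$ to $Z\times\{\pm1\}$ by $(z,\pm1)\mapsto\pm g(z)$. This leaves $\operatorname{Rad}_N$ unchanged and turns suprema into supremum norms.

The argument of (9) gives $2^k$ members of $\mathcal G$ whose average is within $2\operatorname{Rad}_N(\mathcal G)/c_{N,2^{k+1}}$ of $\phi$. Merging them costs $k\alpha$. The distance from $\phi$ to $\mathcal G$ therefore obeys the bound in (7) with $\nu=0$ and $a=\alpha$, and Step 3 of Appendix B.3 applies.

For the lower bound, take $\mathcal G=b\mathcal F_k$, with $b$ and $k$ as in the proof of Theorem 3.2 and $M=1$. By Lemma C.1(b) and (c), the function $\frac bn\sum_iF_{e_i}$ is at distance at least $b(k-3/2)$ from $\mathcal G$. ∎

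## D Proof of Proposition 3.3

**Step 1: the bound.** Fix $\epsilon>0$. For each net point $\theta'$, choose $\lambda_{\theta'}\in\Lambda$ with $R_{\lambda_{\theta'}}(\theta')\ge P_{\rm R}^\star-\epsilon$. Let $Q$ attain the minimum in Lemma B.1 for $\nu=0$, so that $\mathbb E_QR_\lambda\le D_{\rm R}^\star$ for all $\lambda$.

Draw $m=2^k$ models independently from $Q$, merge them as in (8), and move to a nearest net point. The last move costs at most $a$. Hence
$$
P_{\rm R}^\star-\epsilon\le\max_{\theta'}\frac1m\sum_{i=1}^mR_{\lambda_{\theta'}}(\theta_i)+a(k+1).
$$
Each of these $\mathcal N$ averages has mean at most $D_{\rm R}^\star$. By Hoeffding's lemma, each is sub-Gaussian with variance proxy $\omega^2/(4m)$. Taking expectations and letting $\epsilon\to0$,
$$
P_{\rm R}^\star-D_{\rm R}^\star\le a(k+1)+\omega\sqrt{\frac{\ln\mathcal N}{2^{k+1}}}.
$$
The choice $k=\lfloor\log_2\max\{1,\omega^2\ln\mathcal N/a^2\}\rfloor$ makes the last term at most $a$.

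**Step 2: sharpness.** Take the class of Lemma C.3 with $\alpha=b=u_0/(2k)$. We may use $\omega=2ak$. On the unit ball, each partial derivative of $\theta\mapsto\sum_i\theta_i^2(z_i-\log_2\theta_i^2)$ has absolute value at most $2k+6$. There is therefore a net with
$$
\mathcal N\le\big(1+2(2k+6)\sqrt n\big)^n,\qquad\text{so that}\qquad\ln\mathcal N=O(k2^k).
$$
The upper bound is at most $a(k+O(\log k))$, while the gap is at least $a((1-\eta)k-3/2)$. Let $k\to\infty$ and then $\eta\to0$. ∎

## E Proof of Proposition 4.1

The inequality $D^\star\le P^\star$ is weak duality. Put $a=M\alpha$.

**Step 1: the scalar constraint.** Let $S=\{(R_{\rm nom}(\theta),R_{\rm adv}(\theta)):\theta\in\Theta\}$, a compact subset of the plane, and let
$$
V=\min\{v:(u,v)\in\operatorname{conv}S,\ u\le\rho-a\}.
$$
A minimizer is not interior to $\operatorname{conv}S$, so it lies on a supporting line. It is therefore a convex combination of two points of $S$. Applying $\alpha$-convexity once gives a model with $R_{\rm nom}\le\rho$ and $R_{\rm adv}\le V+a$. Thus $P^\star\le V+a$.

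The model $\theta'$ gives a strictly feasible point of the convex program defining $V$. Hence there is $\nu\ge0$ with
$$
V=\min_\theta\big\{R_{\rm adv}(\theta)+\nu(R_{\rm nom}(\theta)-\rho+a)\big\}=P(\nu)-\nu\rho+\nu a .
$$
Evaluating at $\theta'$ gives $0\le V\le B-\nu\xi$, so $(1+\nu)a\le\bar a$.

**Step 2: the adversary.** By definition, $D^\star\ge D(\nu)-\nu\rho$. Step 1 and (7) then give
$$
P^\star-D^\star\le(1+\nu)a+P(\nu)-D(\nu)\le\bar a+\bar ak+\frac{2\mathfrak R_N}{c_{N,2^{k+1}}}
$$
for all $k$ and $N$. Step 3 of Appendix B.3, with $\bar a$ in place of $a$, finishes the proof. ∎

## F Further related work

**Duality in robust and constrained learning.** Bose et al. [18] study attacks that are chosen without access to the model, using a minimax theorem under convexity assumptions. Meunier et al. [8] prove strong duality for randomized classifiers and observe that deterministic classifiers can leave a gap. The bounds of [3, 4, 5] are linear in the error with which the parametrization approximates a convex class. Our bounds require only the pairwise assumption of [2] and a complexity bound. Theorem 3.2 shows that a linear bound is then impossible.

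**Approximately convex sets.** The logarithmic cost of merging goes back to Cholewa [14]. The closest geometric work is by Dilworth, Howard and Roberts [6]. They show that the worst-case distance from an $\alpha$-convex set to its convex hull is $\alpha(\log_2n+O(1))$ in dimension $n$. They also recover results of Bruck, of Larsson, and of Casini and Papini for B-convex spaces, and they show that in $C[0,1]$ the distance can equal the diameter. Proposition A.1 gives an asymptotically exact bound in the supremum norm, with Rademacher complexity in place of dimension or type. Our extremal class adapts their entropy construction.

**Sparse mixtures and dual classes.** Sparsifying a mixed strategy by sampling is classical [15], and Appendix D applies it to the adversary's best responses to a net. Moran and Yehudayoff [16] sparsify through the dual VC dimension, which Assouad [10] bounded exponentially in the VC dimension. Kleer and Simon [17] give nearly tight versions for the fat-shattering dimension. Combining those versions with merging would yield the order $\alpha^{1/3}$ of the upper bound in Special case I, but the changes of scale lose constant factors. Lemma B.2 is an averaged form of Assouad's argument that avoids these losses and allows any ratio between $N$ and $\log n$. Together with Lemma C.2, it identifies the exact asymptotics.
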